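\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbf R}
\newcommand{\av}{\operatorname{av}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Stab}{\operatorname{Stab}}

\begin{document}
\title{Withdrawals in Long Random Regattas:\\ a Logarithmic Threshold for the Optimality of the Rank Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When some boats are struck from the results of a regatta and the standings are recomputed, two of the remaining boats may change places. We ask how rare a ranking rule can make such reversals. The races are independent uniform permutations of $n$ boats, their number is sent to infinity first, and $m$ boats chosen at random withdraw. We compare all fair rules, namely those which in this limit favour no boat and have no influential race. For large $n$ and every $1\le m\le n-2$ we find the least reversal probability up to absolute constants. For $m\le n/2$ it is of order $m/(n\sqrt{m+\log n})$. If $m/\log n\to\infty$, the usual rank sum (the Borda count) is asymptotically optimal, constant included, and every asymptotically optimal fair rule is close to a weighted rank sum. If $m/\log n\to0$, the rank sum is off by an unbounded factor, and the optimal order is reached by ranking each boat according to its worst head-to-head defeat.
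\end{abstract}

\section{Introduction}

A regatta is usually decided by adding up the ranks of each boat. If a boat is later struck from the results and the others are moved up, the final order of two rivals can change although neither has sailed any differently. By Arrow's theorem \cite{arrow}, a rule which respects unanimity and is immune to this effect simply copies one of the races. Immunity to single withdrawals already forces this conclusion \cite{blau}.

Desbois, Ouvry and Polychronakos \cite{dop} analyzed the rank sum for equally worthy boats, letting first the number of races and then the number of boats grow. They closed by asking how their results relate to Arrow's theorem. We answer a quantitative form of this question, in their model and in their limit: how often must withdrawals reverse the standings, and is the rank sum the best protection?

Gehrlein and Fishburn \cite{gf} showed that, for three or four alternatives, the rank sum is the most stable under withdrawal among rules which award points for places. Saari \cite{saari} proved other optimality properties within that class, and Maskin \cite{maskin} characterized the rank sum by a weakened independence axiom. Results on general rules have mostly kept Arrow's independence condition exact and estimated the probability of an inconsistent outcome \cite{kalai,moo,mossel12,im}, or have concerned errors in the ballots \cite{heilman}. We know of no earlier determination of the least reversal probability, over general rules, as a function of the number of withdrawals.

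The answer changes when about $\log n$ of the $n$ boats withdraw. Well above this threshold no fair rule improves on the rank sum, even by a constant factor. Well below it, the rank sum loses to the minimax rule \cite{simpson}, which looks only at each boat's worst defeat. A single withdrawal, for instance, reverses on average about $n/2\pi$ pairs under the rank sum. Under minimax it reverses of the order of $n/\sqrt{\log n}$ pairs, and no fair rule achieves a smaller order. The factor $\sqrt{\log n}$ has the same Gaussian origin as in the influence inequality of Keller, Mossel and Sen \cite{kms}.

\section{Basic setup}

There are $n$ boats and $r$ races ($n_b$ and $n_r$ in \cite{dop}). The results $\R=(R_1,\dots,R_r)$ are independent uniform permutations, $R_j(a)$ being the rank of boat $a$ in race $j$. A \emph{rule} $\sigma$ turns $\R$ into a final ranking without ties. It is given for a fixed $n$ and for infinitely many $r$. We put $\sigma_{ab}=1$ if $a$ ends behind $b$, and $\sigma_{ab}=-1$ if $a$ ends ahead of $b$.

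Two rules will matter. The \emph{rank sum} orders the boats by $\sum_jR_j(a)$. The \emph{minimax} rule orders them by
\[
M_a=\max_{c\ne a}X_{ac},\qquad X_{ac}=\sum_j\sgn\big(R_j(a)-R_j(c)\big).
\]
In both, lower is better and ties are broken by sail number.

As an example, let three races end in the order $a,b,c$ and two in the order $b,c,a$. The rank sums of $a$ and $b$ are $9$ and $8$. If $c$ withdraws they become $7$ and $8$, and the pair is reversed.

In general, $m$ boats withdraw and a set $K$ of $k=n-m\ge2$ boats remains. Let $\R|_K$ be the list of their relative orders in the races. A \emph{recount} is any family of functions $g_{K,ab}(\R|_K)\in\{\pm1\}$. Applying the same rule to the smaller fleet is one possibility, but we do not require this, nor even that the recount be transitive. The \emph{reversal rate} is
\begin{equation}
p(\sigma,g)=\limsup_{r\to\infty}\PP(\sigma_{ab}\ne g_{K,ab}),
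\end{equation}
where $K$ is a uniform $k$-set, independent of $\R$, and $(a,b)$ is a uniform pair in $K$. Since the set of values of $r$ may be thinned out, our lower bounds also hold for the lower limit.

A constant rule has rate zero, and so has the rule which copies the first race. To exclude them, recall the orthogonal (Efron--Stein) decomposition $\phi=\sum_J\phi_J$ of a function of independent variables: $\phi_J$ depends only on the variables in $J$ and is centered in each of them. Taking the races as variables, set
\[
\Inf^{\le d}_j\phi=\sum_{J\ni j,\ |J|\le d}\|\phi_J\|_2^2,\qquad \Inf_j\phi=\Inf_j^{\le r}\phi .
\]
We call $\sigma$ \emph{fair} if, for all $a\ne b$ and every fixed $d$,
\begin{equation}
\E\sigma_{ab}\to0,\qquad \max_j\Inf_j^{\le d}\sigma_{ab}\to0\qquad(r\to\infty).
\end{equation}
The second condition holds if rerunning any one race changes the outcome with uniformly vanishing probability. Since $\sum_j\Inf_j^{\le d}\sigma_{ab}\le d$, it also holds if $\sigma$ is \emph{symmetric}, that is, invariant under a transitive group of permutations of the races. The rank sum and minimax are fair.

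Let $p^*(n,m)$ be the infimum of $p(\sigma,g)$ over all fair rules and all recounts, and define
\begin{equation}
\theta=\arcsin\sqrt{\frac{m}{n(k+1)}},\qquad \theta_*=\theta\sqrt{\frac{m}{m+\log n}} .
\end{equation}
Note that $\sqrt m/n\le\theta<\arcsin(1/\sqrt3)$. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{order}
There are absolute constants $c_0,C>0$ such that, for all sufficiently large $n$ and all $1\le m\le n-2$,
\[
c_0\,\theta_*\le p^*(n,m)\le C\,\theta_* .
\]
The upper bound is achieved by minimax when $m\le\log n$ and by the rank sum when $m\ge\log n$, each serving as its own recount.
\end{theorem}

\begin{theorem}\label{sharp}
The rank sum, recounted by itself, has reversal rate $\theta/\pi$. If $n\to\infty$, $m\le n-2$ and $m/\log n\to\infty$, then
\[
p^*(n,m)=(1+o(1))\,\theta/\pi .
\]
Suppose that, in this limit, fair rules $\sigma$ and recounts $g$ satisfy $p(\sigma,g)\le(1+o(1))\theta/\pi$. Then there are unit vectors $w=w(n,r)\in\mathbb R^r$ such that, for a uniform pair $(a,b)$,
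\begin{equation}\label{unique}
\limsup_{r\to\infty}\PP\Big(\sigma_{ab}\ne\sgn\sum_jw_j\big(R_j(a)-R_j(b)\big)\Big)=o(1).
\end{equation}
If the rules are symmetric, the $w_j$ can be taken equal, so that $\sigma$ is close to the rank sum or to its mirror image.
\end{theorem}

Section \ref{two} gives the upper bounds. For the lower bounds, Section \ref{fair} uses transitivity to single out the individual ranks of $a$ and $b$, and passes to Gaussian variables. Section \ref{lost} finds directions which the recount cannot see. Section \ref{main} converts the loss of these directions into a small rotation of the individual results, to which Gaussian isoperimetry applies.

\section{The limit of many races: two rules}\label{two}

\subsection{The rank sum}

In one race $R$, let $R_K(a)$ be the rank of $a$ within $K$. A withdrawn boat is equally likely to lie in any of the $k+1$ gaps, so $\E[R(a)\mid R|_K]=\frac{n+1}{k+1}R_K(a)$. The variances of $R(a)-R(b)$ and $R_K(a)-R_K(b)$ are $n(n+1)/6$ and $k(k+1)/6$. Their correlation is therefore
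\[
\sqrt{\frac{k(n+1)}{n(k+1)}}=\cos\theta .
\]
By the Central Limit Theorem, the two score differences have opposite signs with limiting probability $\theta/\pi$. For $m\ge\log n$ this is at most $\theta_*$.

\subsection{The worst defeat}

Up to scale, the margins $X_{ac}$ converge jointly to $\zeta_a-\zeta_c+\xi_{ac}$, where the $\zeta_a$ and the $\xi_{ac}=-\xi_{ca}$ are independent standard Gaussians. Indeed, $X_{ab}$ and $X_{ac}$ have correlation $1/3$, and disjoint pairs are uncorrelated. Ties have probability zero in the limit, so we may work with these Gaussians.

Let $M_a^K\le M_a$ be the minimax score within $K$. A reversal implies $M_a^K<M_b<M_a$, or the same with $a$ and $b$ exchanged. Condition on all variables except $\zeta_a$. Then $M_a-\zeta_a$ and $M_a^K-\zeta_a$ are fixed, while $M_b-\zeta_a$ decreases with slope at most $-1$. The event thus confines $\zeta_a$ to an interval of length at most $M_a-M_a^K$. If $\mu_i$ is the mean maximum of $i$ independent standard Gaussians, the rate is at most
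\[
\frac{2}{\sqrt{2\pi}}\,\E(M_a-M_a^K)=\frac2{\sqrt\pi}(\mu_{n-1}-\mu_{k-1}).
\]
With $\mathcal N$ the normal distribution function, $\mu_{i+1}-\mu_i=\int\mathcal N^i(1-\mathcal N)$. Cut the integral at the point $x_i\sim\sqrt{\log i}$ where $1-\mathcal N=i^{-1/2}$. The left part is $O(e^{-\sqrt i})$. On the right, $1-\mathcal N\le\mathcal N'/x_i$, which gives at most $1/(ix_i)$. For $m\le n/2$ the rate is therefore
\begin{equation}
O\Big(\frac{m}{n\sqrt{\log n}}\Big).
\end{equation}
For $m\le\log n$ this is $O(\theta_*)$, and the upper bounds are proved.

\section{The limit of many races: an arbitrary fair rule}\label{fair}

Fix $n\ge4$, a fair rule and a recount. We generate race $j$ by sorting independent uniform variables $U_{a,j}\in[0,1]$, and write $U_a=(U_{a,j})_j$ and $U_K=(U_a)_{a\in K}$. Most objects below depend on a pair $(a,b)$. We write $\av$ for the average over pairs, $\E_K$ for the average over the $k$-sets containing $a$ and $b$, and $p_K=\PP(\sigma_{ab}\ne g_{K,ab})$ for a given $K$.

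For a single race $R$ we use the following spaces of centered functions:
\begin{itemize}
\item $H$, the functions of $R$, and $H_K\subset H$, the functions of $R|_K$;
\item $V\subset H$, the sums $\phi(R(a))+\chi(R(b))$;
\item $\mathcal V$, the square integrable sums $\phi(U_a)+\chi(U_b)$.
\end{itemize}
The orthogonal projection on a space $X$ is $\Pi_X$, and $P_K=\Pi_{H_K}$. Since $\E[\phi(U_a)\mid R]$ depends only on $R(a)$, we have $\Pi_H\mathcal V\subset V$. Hence $\Pi_{\mathcal V}=\Pi_{\mathcal V}\Pi_V$ on $H$.

An operator $A$ on centered functions of one race acts on functions of all the races as $\Gamma(A)=(1\oplus A)^{\otimes r}$. Thus $\Gamma(P_K)=\E[\,\cdot\mid\R|_K]$, and $T_t=\Gamma(t)$ averages over rerunning each race with probability $1-t$.

\subsection{What transitivity implies}

Let $h=h_{ab}=\E[\sigma_{ab}\mid U_a,U_b]$. In the orthogonal decomposition with respect to the boats, each term of $\sigma_{ab}-h$ involves a third boat, which belongs to $K$ with probability at most $k/n$. This gives the first of the inequalities
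\begin{equation}\label{ES}
\E_K\big\|\E[\sigma_{ab}-h\mid U_K]\big\|_2^2\le\frac kn\|\sigma_{ab}-h\|_2^2,\qquad
\|\sigma_{ab}-h\|_2^2\le\frac{4n}m\,\E_Kp_K .
\end{equation}
The second follows from the first, because $\|\sigma_{ab}-\E[\sigma_{ab}\mid U_K]\|_2^2\le\|\sigma_{ab}-g_{K,ab}\|_2^2=4p_K$.

Next decompose $h=\sum h_{S,S'}$, where $h_{S,S'}$ involves the $U_{a,j}$ with $j\in S$ and the $U_{b,j}$ with $j\in S'$. Put
\[
h^\circ=\sum_{S\cap S'=\emptyset}h_{S,S'}=\Gamma(\Pi_{\mathcal V})\sigma_{ab}.
\]
A sum $\phi(U_a)+\chi(U_b)$ which is a function of $R$ is constant on $\{U_a<U_b\}$, hence constant. As $H$ has finite dimension, the norm $\lambda_0$ of $\Pi_{\mathcal V}$ on $H$ is less than $1$. So, uniformly in $r$,
\begin{equation}\label{stable}
\|h^\circ-T_th^\circ\|_2\le\sup_i\lambda_0^i(1-t^i)\to0\qquad(t\to1).
\end{equation}

\begin{lemma}\label{trans}
$\displaystyle\limsup_{r\to\infty}\ \av\|h-h^\circ\|_2^2\le Cn^{-1/4}$.
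\end{lemma}

\begin{proof}
We first show that, uniformly over $|\phi|,|\chi|\le1$,
\begin{equation}\label{cut}
\E\big[(h-h^\circ)\,\phi(U_a)\chi(U_b)\big]\to0\qquad(r\to\infty).
\end{equation}
We begin by smoothing, as in \cite{mossel10}. For one race, consider the reversible Markov chain which, given $U_a$, draws the other $U_c$ and then redraws $U_a$ in its gap. With probability at least $4^{-n}$ all the $U_c$ fall in the outer quarter of $[0,1]$ farther from $U_a$. So the transition density is at least $4^{-n}$ on $[1/4,3/4]$, and the chain has a spectral gap. In other words, conditioning on $R$ and $(U_c)_{c\ne a}$ has a norm $\lambda<1$ on centered functions of $U_a$.

It follows that replacing $\phi$ by $T_t\phi$ changes $\E[h\phi\chi]=\E[\sigma_{ab}\phi\chi]$ by at most $\sup_i\lambda^i(1-t^i)$, and likewise for $\chi$. For $h^\circ$ the effect of the two replacements is bounded by (\ref{stable}). Truncating $T_t\phi$ and $T_t\chi$ at degree $d$ then costs at most $2t^d$. So it suffices to prove (\ref{cut}) for $\phi,\chi$ of degree at most a fixed $d$ and of $L^2$ norm at most $1$. For these the left side is bounded by
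\[
\sum_j\sum_{S,S'\ni j}\|h_{S,S'}\|_2\|\phi_S\|_2\|\chi_{S'}\|_2
\le\sum_j\big(\Inf_j^{\le2d}\sigma_{ab}\,\Inf_j\phi\,\Inf_j\chi\big)^{1/2}.
\]
This is at most $d\max_j(\Inf_j^{\le2d}\sigma_{ab})^{1/2}$, which tends to $0$ by fairness.

The weak regularity lemma \cite{fk} gives partitions of the ranges of $U_a$ and $U_b$, into a number of parts depending only on $n$, with the following property. If $\hat h$ is the average of $h$ over the product cells and $u_{ab}=h-\hat h$, then $|\E[u_{ab}\phi\chi]|\le1/n$ for all $|\phi|,|\chi|\le1$. By (\ref{cut}), $\E[(h-h^\circ)\hat h]\to0$. Hence $\|h-h^\circ\|_2^2=\E[(h-h^\circ)u_{ab}]+o(1)$, and
\[
\|h-h^\circ\|_2^2\le\|u_{ab}\|_2^2+o(1)=\E[\sigma_{ab}u_{ab}]+o(1).
\]

Now regard $(\sigma_{ab})$ and $u=(u_{ab}(U_a,U_b))$ as random matrices with zero diagonal. If $a,a',b,b'$ are distinct, conditioning on $U_{a'},U_{b'}$ gives $|\E[u_{ab}u_{a'b}u_{a'b'}u_{ab'}]|\le8/n$. So $\E\operatorname{tr}(uu^T)^2=O(n^3)$. Because $\sigma$ is a ranking, $(\sigma_{ab})$ is a relabelling of the matrix $\sgn(i-i')$. This matrix is skew-circulant, with singular values $|\cot\frac{(2i-1)\pi}{2n}|$, so its Schatten $4/3$-norm is $O(n)$. H\"older's inequality for Schatten norms gives $\sum_{a,b}\E[\sigma_{ab}u_{ab}]=O(n\cdot n^{3/4})$.
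\end{proof}

\subsection{Passing to Gaussian variables}

Choose an orthonormal basis of $H$. A function $\phi(\R)$ is a polynomial in the values of the basis functions, affine in each race. Substituting independent standard Gaussians gives a function $\phi^G$ of a standard Gaussian vector $G\in H^r$. Linear maps of $H$ act on $G$ race by race. The substitution is an $L^2$ isometry. For a self-adjoint contraction $A$ of $H$, it turns $\Gamma(A)$ into the averaging operator
\[
\Gamma(A)F(G)=\E'F\big(AG+(1-A^2)^{1/2}G'\big),
\]
where $\E'$ averages over an independent copy $G'$.

We use the invariance principle \cite{moo} in its Lipschitz form \cite[Section 3]{im}. Fix $n$, $t<1$ and a Lipschitz function $\Psi$ on $\mathbb R^2$, and let $\|\phi\|_2,\|\chi\|_2\le1$. Then
\[
\E\Psi(T_t\phi,T_t\chi)-\E\Psi\big((T_t\phi)^G,(T_t\chi)^G\big)\to0
\]
when the largest influence of $T_t\phi$ and $T_t\chi$ tends to $0$.

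Put $\delta=n^{-3}$, and fix $t\in(1-\delta,1)$ for which the bound in (\ref{stable}) is at most $\delta$.

\begin{lemma}\label{gauss}
For large $r$ there are functions $F(G)$ and $\gamma_K(P_KG)$ with values in $[-1,1]$ such that
\[
\|F-(T_t\sigma_{ab})^G\|_2\le\delta,\qquad \Delta_K:=\|F-\gamma_K\|_1\le2p_K+\delta .
\]
\end{lemma}

\begin{proof}
By fairness, $\epsilon=1/r+\max_j\Inf_jT_t\sigma_{ab}$ tends to $0$. The sum of the influences of $T_tg_{K,ab}$ is bounded by a number $C_t$, so at most $C_t/\sqrt\epsilon$ of them exceed $\sqrt\epsilon$. Let $g'$ be the average of $g_{K,ab}$ over the corresponding races. The same averaging changes $T_t\sigma_{ab}$ by at most $C_t\sqrt\epsilon$ in squared norm. Averaging contracts $L^1$, so $\|T_t\sigma_{ab}-T_tg'\|_1\le2p_K+o(1)$, and both functions have vanishing influences.

Let $F$ and $\gamma_K$ be $(T_t\sigma_{ab})^G$ and $(T_tg')^G$ clipped to $[-1,1]$. The invariance principle with $\Psi=|x-x'|$ gives the second bound. With $\Psi=\operatorname{dist}(x,[-1,1])$ it shows that $F-(T_t\sigma_{ab})^G\to0$ in $L^1$. By Gaussian hypercontractivity this difference is bounded in $L^{1+1/t^2}$, so it tends to $0$ in $L^2$ as well.
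\end{proof}

From now on we write $p=p(\sigma,g)+2\delta$. For large $r$ we then have $\av\E_Kp_K\le p$ and $\av\E_K\Delta_K\le2p$. Since $\delta=o(\theta_*)$, it is enough to bound $p$ from below, and we may assume $p\le\theta$.

\section{The directions lost in a withdrawal}\label{lost}

This section concerns a single race. Let $y\in V$ be the unit vector along $R(a)-R(b)$, and let $V^\perp$ be the complement of $V$ in $H$. Let $\Theta$ be the operator on $V$ equal to $\theta$ on $y$ and to $6\theta/5$ on the complement of $y$. The larger angle will serve to identify the optimal rules. Put
\[
\kappa^2=\frac{n+1}{m(k+1)}=\frac1m+\frac1{k+1}.
\]

\begin{lemma}\label{geom}
There are linear maps $q_0$ and $e_c$ $(c\ne a,b)$ from $V$ to $V^\perp$ such that, with $q_K=q_0+\sum_{c\notin K}e_c$:
\begin{enumerate}
\item[(i)] $\sin\Theta+q_K$ has norm at most $1$, and its range is orthogonal to $H_K$;
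\item[(ii)] for $c,c'\notin K$, the range of $e_c-e_{c'}$ is orthogonal to $H_K$;
\item[(iii)] $\|q_0\|\le3\theta$, $\sum_ce_c=0$, and $\sum_c|e_c^*z|^2\le\kappa^2|z|^2$ for all $z\in V^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=n-2$ and $s=\sgn(R(a)-R(b))$. Let $W\subset H$ consist of the functions of $(R(a),R(b))$. These are the functions invariant under relabelling the other $N$ boats. Let $W_0$ be the complement of $s$ in $W$. Write $P_c$ for the conditional expectation given the order of all boats but $c$, and set
\[
L=\frac1N\sum_{c\ne a,b}(1-P_c).
\]
This operator preserves $W$ and annihilates $s$. We claim that
\begin{equation}\label{gap}
L\ge\frac3{nN}\quad\text{on }W_0 .
\end{equation}
We argue by path coupling \cite{bd}. For fixed $s$, a state consists of the numbers of boats ahead of, between and behind $a$ and $b$. The Markov operator $1-L$ removes one of these $N$ boats and reinserts it in one of $n$ places. Take two states which differ by the zone of one boat. With probability $1/N$ that boat is removed, and the states merge. Otherwise the two reinsertions can be made to agree except with probability $1/n$, and then the distance is at most $2$. So Lipschitz constants contract by the factor $(1-1/N)(1+1/n)=1-3/(nN)$. An eigenfunction in $W_0$ is nonconstant for at least one value of $s$, and (\ref{gap}) follows.

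Define $v_c=(1-P_c)L^{-1}:W_0\to H$. Its range is orthogonal to $H_K$ when $c\notin K$, and $\frac1N\sum_cv_c=1$. By symmetry among the $N$ boats, $v_c^*v_c=L^{-1}$, the range of $v_c-1$ is orthogonal to $W$, and
\[
(v_c-1)^*(v_{c'}-1)=\Big(\delta_{cc'}-\frac1N\Big)\Omega,\qquad
\Omega=\frac N{N-1}(L^{-1}-1)\le\frac{N(n+1)}3 .
\]
Consequently $v_K=\frac1m\sum_{c\notin K}v_c$ satisfies
\begin{equation}\label{vK}
v_K^*v_K=1+\frac{N-m}{mN}\,\Omega\le\frac{(k+1)N}{3m}=\frac{N}{3n\sin^2\theta}.
\end{equation}

The function $s-\frac2n(R(a)-R(b))$ has zero conditional mean given $R(a)$, and also given $R(b)$. Hence $\Pi_Vs=\beta y$ with $\beta^2=2(n+1)/(3n)$, so that $1-\beta^2=N/(3n)$. Define $B:V\to W_0$ by
\[
By=\sin\theta\,\frac{y-\beta s}{1-\beta^2},\qquad B=\sin(6\theta/5)\ \text{ on the complement of }y .
\]
The two images are orthogonal. Therefore $\|B\|^2=(3n/N)\sin^2\theta$, and also $\Pi_VB=\sin\Theta$.

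Take $q_0=(1-\Pi_V)B$ and $e_c=(v_c-1)B/m$. Then $\sin\Theta+q_K=v_KB$, and (\ref{vK}) gives (i). Statement (ii) holds because $e_c-e_{c'}=(v_c-v_{c'})B/m$. Finally $\|q_0\|\le\|B\|\le3\theta$, and the block matrix $(e_c^*e_{c'})$ has norm at most $\|B\|^2\|\Omega\|/m^2\le\kappa^2$. This gives (iii).
\end{proof}

\section{The case $m\ge2$}\label{main}

\subsection{From withdrawals to rotations}

For $\rho\in[1/2,1]$ put
\[
\Theta'=\arctan(\rho\tan\Theta),\qquad \ell=\Big\lfloor\frac{5\pi}{24\,\theta}\Big\rfloor\ge1 .
\]
Then $\rho\Theta\le\Theta'\le\Theta$ and $5\pi/48\le\ell\theta\le5\pi/24$. Given independent standard Gaussian vectors $Y_0,Y'\in V^r$, the sequence
\[
Y_i=\cos(i\Theta')Y_0+\sin(i\Theta')Y'\qquad(i\in\mathbb Z)
\]
is stationary and reversible. For $f:V^r\to[-1,1]$ define
\[
D_\rho(f)=1-\E f(Y_0)f(Y_{2\ell}).
\]
Let $\alpha$ be the eigenvalue of $2\ell\Theta'$ on $y$ and $\alpha_1$ the other one. They satisfy
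\begin{equation}\label{angles}
\frac{5\pi}{48}\le2\rho\ell\theta\le\alpha\le\frac{5\pi}{12},\qquad\alpha\le\alpha_1\le\frac\pi2 .
\end{equation}
In the Hermite expansion, $1-D_\rho(f)$ is a sum of squared coefficients multiplied by powers of $\cos\alpha$ and $\cos\alpha_1$. In particular $D_\rho\le D_1$. The device of adding up small rotations into a large one comes from Kindler and O'Donnell \cite{ko}, who build on an idea of Kane.

Let $w_{ab}=(\E[\sigma_{ab}\,y(R_j)])_j\in\mathbb R^r$. Let $w(f)\in\mathbb R^r$ be the vector of first order Hermite coefficients of $f$ along the $r$ copies of $y$.

\begin{proposition}\label{rot}
Let $n$ be large, $m\ge2$ and $p\le\theta$. For large $r$ there is, for each pair, a function $f:V^r\to[-1,1]$ with $\E f=O(1/n)$ and $|w(f)-w_{ab}|=O(1/n)$, such that for all $\rho\in[1/2,1)$
\begin{equation}\label{key}
\av D_\rho(f)\le4\ell p+\frac C{\sqrt{1-\rho}}\Big(\ell p\sqrt{\frac{\log n}m}+n^{-1/20}\Big).
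\end{equation}
\end{proposition}

\begin{proof}
\emph{Coordinates.} Lemma \ref{geom}(i) gives $q_K^*q_K\le\cos^2\Theta$. Enlarge $V^\perp$ by an auxiliary copy of $V$, on which none of our functions depends. Then
\[
\iota_K=\big(q_K\oplus(\cos^2\Theta-q_K^*q_K)^{1/2}\big)(\cos\Theta)^{-1}
\]
is an isometry from $V$ into the enlarged $V^\perp$. Write $G=(Y,G^\perp)$ with $Y=\Pi_VG$, and split $G^\perp$ into $Z=\iota_K^*G^\perp$ and a remainder. By Lemma \ref{geom}(i), a function $\gamma$ of $P_KG$ is unchanged when $(Y,Z)$ is translated by $(\sin\Theta\,x,\cos\Theta\,x)$, for any $x\in V^r$. So it depends only on $Y-\tan\Theta\,Z$ and the remainder.

We smooth in the directions of $V^\perp$ only:
\[
\mathcal S\psi(Y,G^\perp)=\E'\psi\big(Y,\rho G^\perp+\sqrt{1-\rho^2}\,G'^\perp\big).
\]
Then $\mathcal S\gamma$ depends only on $Y-\tan\Theta'\,Z$ and the remainder. Take $Y_0=\cos\Theta'\,Y-\sin\Theta'\,Z$ and $Y'=\sin\Theta'\,Y+\cos\Theta'\,Z$. We obtain
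\begin{equation}\label{frame}
Y=Y_1,\qquad \E[\mathcal S\gamma\mid Y,Z]\ \text{ is a function of }Y_0 .
\end{equation}

\emph{Many boats remain: $k>n^{1/8}$.} Take $f=\E[F\mid Y]=\Gamma(\Pi_V)F$. The claims on $\E f$ and $w(f)$ follow from Lemma \ref{gauss} and fairness. Since $\Pi_{\mathcal V}=\Pi_{\mathcal V}\Pi_V$ on $H$, we have $\|f\|_2\ge\|T_th^\circ\|_2-\delta\ge\|h^\circ\|_2-2\delta$. Put $\eta=1-\|f\|_2^2$. By (\ref{ES}), Lemma \ref{trans} and $n/m\le\kappa/\sin\theta\le C\kappa\ell$,
\begin{equation}\label{eta}
\av\eta\le C(\kappa\ell p+n^{-1/4}).
\end{equation}
Both $F$ and $f$ are at $L^1$ distance $1-\E|f|\le\eta$ from $\sgn f$ (with $\sgn0=1$). Hence $\|F-f\|_1\le2\eta$.

Let $\nabla$ be the gradient in $G^\perp$. Pisier's inequality \cite{pisier} states that $\E|\psi-\E\psi|\le\sqrt{\pi/2}\,\E|\operatorname{grad}\psi|$ for a standard Gaussian vector of any dimension. We apply it to $\mathcal SF$ as a function of $Z$, average out the remainder, and use $\cos\Theta\ge1/\sqrt2$. This gives
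\[
\big\|f(Y)-\E[\mathcal SF\mid Y,Z]\big\|_1\le2\,\E|q_K^*\nabla\mathcal SF| .
\]
By (\ref{frame}) applied to $\gamma_K$, the variable $f(Y_1)$ is thus within $\Delta_K+2\E|q_K^*\nabla\mathcal SF|$ of a function of $Y_0$, in $L^1$. By reversibility $f(Y_{-1})$ is equally close to the same function. We add up $\ell$ double steps and use
\[
D_\rho(f)=\eta+\tfrac12\E\big(f(Y_0)-f(Y_{2\ell})\big)^2\le\eta+\|f(Y_0)-f(Y_{2\ell})\|_1 .
\]
As $D_\rho(f)$ does not depend on $K$, we may average over $K$ and find
\begin{equation}\label{chain}
D_\rho(f)\le\eta+2\ell\,\E_K\Delta_K+4\ell\,\E_K\E|q_K^*\nabla\mathcal SF| .
\end{equation}

It remains to bound the last term, and this is where the logarithm enters. For $|\psi|\le2$ we have $\nabla\mathcal S\psi=\rho(1-\rho^2)^{-1/2}\E'[\psi\,G'^\perp]$. Test this vector against a unit vector, and cut the resulting one-dimensional Gaussian at height $3\sqrt{\log n}$. This gives $|\E'[\psi\,G'^\perp]|\le3\sqrt{\log n}\,\mathcal S|\psi|+C\delta$, so that
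\begin{equation}\label{grad}
\E|\nabla\mathcal S\psi|\le C\Lambda(\|\psi\|_1+\delta),\qquad\Lambda=\sqrt{\frac{\log n}{1-\rho}} .
\end{equation}
Since $\nabla\mathcal Sf=0$, the choice $\psi=F-f$ yields
\begin{equation}\label{q0}
\E|q_0^*\nabla\mathcal SF|\le C\theta\Lambda(\eta+\delta).
\end{equation}

For the other part of $q_K$ put $x_c=e_c^*\nabla\mathcal SF$. These $N=n-2$ vectors do not depend on $K$, and their sum is zero. Let $\bar x$ be their mean over $c\notin K$. For any such vectors,
\begin{equation}\label{sample}
\E_K\Big|\sum_{c\notin K}x_c\Big|\le6\,\E_K\Big(\sum_{c\notin K}|x_c-\bar x|^2\Big)^{1/2}.
\end{equation}
To see this, choose a uniform subset $I$ of $i=\lfloor m/2\rfloor\ge1$ withdrawn boats, and let $x_I=\sum_{c\in I}x_c$. Then
\[
\E[x_I\mid K]=\frac im\sum_{c\notin K}x_c,\qquad
\E[x_I-i\bar x\mid I]=\Big(1-\frac im+\frac im\,\frac{m-i}{N-i}\Big)x_I .
\]
The first coefficient is at least $1/3$ and the second at least $1/2$. By Jensen's inequality the left side of (\ref{sample}) is at most $6\E|x_I-i\bar x|$. Given $K$, the mean of $|x_I-i\bar x|^2$ is $\frac{i(m-i)}{m(m-1)}\sum_{c\notin K}|x_c-\bar x|^2$. This proves (\ref{sample}).

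By Lemma \ref{geom}(ii), the vector $e_c^*\nabla\mathcal S\gamma_K$ is the same for all $c\notin K$. The mean minimizes the sum of squared distances, so
\[
\sum_{c\notin K}|x_c-\bar x|^2\le\sum_{c\notin K}|e_c^*\nabla\mathcal S(F-\gamma_K)|^2\le\kappa^2|\nabla\mathcal S(F-\gamma_K)|^2 .
\]
Together with (\ref{sample}) and (\ref{grad}) this gives $\E_K\E|\sum_{c\notin K}x_c|\le C\kappa\Lambda(\E_K\Delta_K+\delta)$. Insert this bound and (\ref{q0}) in (\ref{chain}), and average over pairs. By (\ref{eta}) and $\delta\le p$,
\[
\av D_\rho(f)\le4\ell p+C\Lambda(\kappa\ell p+n^{-1/4}).
\]
Since $\kappa\le m^{-1/2}+n^{-1/16}$ and $\ell p\le1$, we obtain (\ref{key}).

\emph{Few boats remain: $k\le n^{1/8}$.} The operator $A=\Pi_H\Pi_{\mathcal V}$ is a self-adjoint contraction of $H$ with range in $V$. So $f=\Gamma(A)F$ is a function of $Y$ with values in $[-1,1]$. From $\Pi_{\mathcal V}(R(a)-R(b))=n(U_a-U_b)$ and $\E[U_a\mid R]=R(a)/(n+1)$ we get $Ay=\frac n{n+1}y$. With Lemma \ref{gauss} this gives the claims on $\E f$ and $w(f)$. Next,
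\[
1-2p_K\le\|\Gamma(P_K)\sigma_{ab}\|_1\le\big\|\E[h^\circ\mid\R|_K]\big\|_1+\|h-h^\circ\|_2+\big\|\E[\sigma_{ab}-h\mid U_K]\big\|_2 .
\]
We have $\E[T_th^\circ\mid\R|_K]=T_t\Gamma(P_K)\Gamma(A)\sigma_{ab}$, a function with vanishing influences. By (\ref{stable}), the invariance principle and Lemma \ref{gauss}, the first term on the right equals $\|\Gamma(P_K)f\|_1+O(\delta)$. The other two average to $O(n^{-1/8})$, by Lemma \ref{trans} and (\ref{ES}).

Apply (\ref{frame}) with $\rho=1$ to $\gamma=\sgn\Gamma(P_K)f$. We get functions $|\phi_K|\le1$ such that
\[
\av\E_K\big(1-\E f(Y_{\pm1})\phi_K(Y_0)\big)\le2p+Cn^{-1/8}.
\]
The inequality $1-xx''\le(1-xx')+(1-x'x'')$ holds on $[-1,1]^3$, as one checks at the vertices. Summing it over $2\ell$ steps gives $\av D_1(f)\le4\ell p+C\ell n^{-1/8}$. Here $\ell\le C\sqrt k\le Cn^{1/16}$ and $D_\rho\le D_1$, so (\ref{key}) holds again.
\end{proof}

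\subsection{The lower bounds}

For a $\pm1$-valued function $\psi$ on Gaussian space, let $\Stab_\alpha\psi$ be the mean product of its values at two standard Gaussian vectors with correlation $\cos\alpha\in(0,1)$. Borell's theorem \cite{borell} states that $\Stab_\alpha\psi\le1-2\alpha/\pi$ when $\E\psi=0$. Mossel and Neeman \cite[Corollary 1.9]{mn} proved that equality up to $o(1)$ forces $\psi$ to be within $o(1)$ of the sign of a linear form in $L^1$, whatever the dimension. A mean of size $O(1/n)$ can be removed by changing $\psi$ on a set of measure $O(1/n)$. The second statement is uniform for $\alpha\in[5\pi/48,5\pi/12]$, by compactness and because $\Stab_\alpha\psi$ is uniformly Lipschitz in $\alpha$ there.

Add one Gaussian variable $z$ and put $\tilde f=\sgn(f+1-2\mathcal N(z))$. Its average over $z$ is $f$. Let $\nu$ be the sum of the squared first order Hermite coefficients of $\tilde f$ other than those in $w(f)$. Comparing the Hermite expansions term by term and using (\ref{angles}), we find $1-D_\rho(f)\le\Stab_\alpha\tilde f-(\cos\alpha-\cos\alpha_1)\nu$. That is,
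\begin{equation}\label{borell}
D_\rho(f)\ge\frac{2\alpha}\pi+\Big(1-\frac{2\alpha}\pi-\Stab_\alpha\tilde f\Big)+(\cos\alpha-\cos\alpha_1)\,\nu ,
\end{equation}
where the middle term is at least $-O(1/n)$ by Borell's theorem.

With $\rho=1/2$, (\ref{key}) and (\ref{borell}) give
\[
\frac5{24}-o(1)\le C\ell p\Big(1+\sqrt{\frac{\log n}m}\Big).
\]
Since $\ell\le1/\theta$, this proves Theorem \ref{order} for $m\ge2$.

If $m/\log n\to\infty$, let $\rho\to1$ so slowly that the error term in (\ref{key}) still tends to $0$. Then $4\rho\ell\theta/\pi\le4\ell p+o(1)$. As $\ell\theta$ is bounded below, $p\ge(1-o(1))\theta/\pi$. This is the asymptotic formula of Theorem \ref{sharp}.

\subsection{The optimal rules}

Keep this choice of $\rho$ and suppose $p\le(1+o(1))\theta/\pi$. In this subsection $o(1)$ refers to $n\to\infty$, uniformly in all $r$ that are large enough in terms of the rule and the recount.

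By (\ref{key}), $\av D_\rho(f)\le2\alpha/\pi+o(1)$. So the last two terms of (\ref{borell}) are $o(1)$ for all but a fraction $o(1)$ of the pairs. Call these pairs good. Since $\alpha_1-\alpha\ge2\ell\theta(6\rho/5-1)$ is bounded below, a good pair has $\nu=o(1)$. By the theorem of Mossel and Neeman, the squared first order coefficients of its $\tilde f$ add up to $2/\pi+o(1)$. Hence $|w_{ab}|^2=2/\pi+o(1)$.

Let $\hat w_{ab}=w_{ab}/|w_{ab}|$ and $S_{ab}=\sum_j\hat w_{ab,j}\,y(R_j)$. By fairness the entries of $\hat w_{ab}$ are uniformly small, so $S_{ab}$ is asymptotically a standard Gaussian. Now $\E[\sigma_{ab}S_{ab}]=|w_{ab}|=\E|S_{ab}|+o(1)$. Therefore $\sigma_{ab}=\sgn S_{ab}$ with probability $1-o(1)$.

It remains to show that the weights hardly depend on the pair. Any ranking satisfies
\[
\sigma_{ab}\sigma_{bc}+\sigma_{bc}\sigma_{ca}+\sigma_{ca}\sigma_{ab}=-1 .
\]
The differences $R(a)-R(b)$ and $R(b)-R(c)$ have correlation $-1/2$. If the three pairs are good, the Central Limit Theorem gives
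\[
\E[\sigma_{ab}\sigma_{bc}]=-\frac2\pi\arcsin\Big(\frac{\hat w_{ab}\cdot\hat w_{bc}}2\Big)+o(1)\ge-\frac13-o(1),
\]
and similarly for the other two products. As their sum is $-1$, we must have $\hat w_{ab}\cdot\hat w_{bc}=1-o(1)$. Thus $\hat w_{ab}$, $\hat w_{bc}$ and $\hat w_{cc'}$ are within $o(1)$ of each other for almost all $(a,b,c,c')$. By averaging, some good pair $(c,c')$ has $w=\hat w_{cc'}$ within $o(1)$ of almost all the $\hat w_{ab}$. This proves (\ref{unique}). For a symmetric rule the entries of $w_{cc'}$ are all equal, which completes the proof of Theorem \ref{sharp}.

\section{A single withdrawal}

Inequality (\ref{sample}) needs two withdrawn boats, so we reduce $m=1$ to $m=2$. Let $K$ omit $c$ and $c'$, and condition on the order of $K$ in one race. The gap occupied by $c'$ copies that of $c$ with probability $1/n$, and is otherwise uniform and independent of it. Hence $\|P_cP_{c'}-P_K\|\le1/n$. Both $P_c$ and $P_{c'}$ are the identity on $H_K$ and preserve its complement, so the bound passes to tensor powers: $\|\Gamma(P_c)\Gamma(P_{c'})-\Gamma(P_K)\|\le1/n$. Applying this to $\sigma_{ab}-\Gamma(P_K)\sigma_{ab}$, we get
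\[
\Big(1-\frac1n\Big)\|\sigma_{ab}-\Gamma(P_K)\sigma_{ab}\|_2\le\|\sigma_{ab}-\Gamma(P_c)\sigma_{ab}\|_2+\|\sigma_{ab}-\Gamma(P_{c'})\sigma_{ab}\|_2 .
\]
The square of each term on the right is at most four times the reversal probability for the corresponding single withdrawal, whatever the recount. On the left, the recount $\sgn\Gamma(P_K)\sigma_{ab}$ has reversal probability
\[
\tfrac12\big(1-\|\Gamma(P_K)\sigma_{ab}\|_1\big)\le\tfrac12\|\sigma_{ab}-\Gamma(P_K)\sigma_{ab}\|_2^2 .
\]
Averaging gives $p^*(n,2)\le18\,p^*(n,1)$. Since $\theta_*$ increases with $m$, Theorem \ref{order} holds for $m=1$ as well.

\section{Conclusions}

For equally worthy boats and infinitely many races, Arrow's obstruction has a definite size. In a large fleet, $m$ random withdrawals force every fair rule to reverse a fraction of the pairs of order at least $\theta_*$, and this order is attained. When $m\gg\log n$ the best one can do is to average over all opponents, as the rank sum does, and among symmetric rules there is essentially no other way. When $m\ll\log n$ it is better to let each boat depend on one extreme opponent. That opponent rarely withdraws, and if it does, the next worst defeat is almost as large.

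Several questions are left open. For $m=O(\log n)$ we have found the order of $p^*$ but not its constant. In particular we do not know whether minimax is asymptotically optimal for one withdrawal, nor whether the rank sum already becomes optimal at a finite value of $m/\log n$. Our proof sends the number of races to infinity first, and does not cover short series with many boats. The case of boats of unequal worth, also proposed in \cite{dop}, remains to be treated.

\end{document}
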